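# Universality of minimal quantum circuits from the Lie product formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single qubit that repeatedly receives its input through fixed encoding gates can approximate continuous functions of any number of variables. This result is due to Pérez-Salinas, Yaghubi Rad, Barthe and Dunjko. Existing proofs simulate tunable encoding gates by quantum signal processing and then invoke a separate universality theorem for tunable circuits. We give a three-step proof that needs neither ingredient, only the Lie product formula and the Stone–Weierstrass theorem. It covers every encoding frequency $0<\alpha<\pi$ and every fixed number of queries per coordinate and layer. At the frequency $\alpha=\pi$ printed in the original statement, universality on the closed cube fails, and the same proof determines exactly which functions can be approximated. It also yields the companion theorem for $\mathcal O(\log m)$ qubits, as originally stated.

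***I. Introduction —*** A parameterized quantum circuit turns a continuous input into a continuous output, and a basic question is which functions arise in this way. In a re-uploading circuit the input enters many times, between trainable gates, so that depth can take the place of width. One qubit is enough when the encoding gates carry tunable weights [1]. The main theorem of Ref. [2] removes those weights: one qubit is still enough when each coordinate enters through a rotation of fixed frequency.

The proofs of this theorem known to us [2, 3] reduce it to the tunable case by generalized quantum signal processing (QSP) [4]. In this work we construct the target function directly, adapting a technique from the control of spin ensembles [5]. Table I compares the arguments.

| Proof | Universality theorem assumed | Circuit synthesis | Approximation tool | Queries per coordinate and layer |
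|---|---|---|---|---|
| Ref. [2] | Tunable circuits [1] | Generalized QSP | Periodic extension, Fejér's theorem | Grows with accuracy |
| Ref. [3] | Tunable circuits [1] | Generalized QSP | Gevrey extension, Jackson's theorem | Grows with accuracy |
| This work | None | Lie product formula | Stone–Weierstrass theorem | Any fixed number |

*Table I. Ingredients of the universality proofs for fixed encoding gates.*

The statement in Ref. [2] needs one correction. With the printed gate $e^{i\pi x_k\sigma_z}$ it is false, because opposite faces of the cube $[0,1]^m$ give the same output up to a sign. The argument given there requires the gate $e^{i\pi x_k\sigma_z/2}$, which is the one adopted in Ref. [3]. We prove the full conclusion for that gate and for every other frequency in $(0,\pi)$. For the printed gate we prove it for all targets that the boundary obstruction does not exclude.

***II. Background on universality —*** Throughout, $K=[0,1]^m$, and $\|\cdot\|_\infty$ is the supremum norm on $K$. A *target* is a continuous function $f:K\to\mathbb C$ with $\|f\|_\infty\le1$.

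**Definition 1 (Universality).** Let $\mathcal H_0\subseteq\mathcal H_1\subseteq\cdots$ be families of functions on $K$. A target $f$ is *approximable* if for each $\varepsilon>0$ there are $L$ and $h\in\mathcal H_L$ with $\|f-h\|_\infty\le\varepsilon$. The sequence is *universal* if every target is approximable.

We use two classical results. The Lie product formula obtains the exponential of a sum from the exponentials of its terms. The Stone–Weierstrass theorem says that polynomials in a point-separating family of real continuous functions are dense. Both are stated in Appendix A.

***III. Universality in parameterized quantum circuits —*** The output of a circuit $U(\boldsymbol x)$ is the amplitude

$$h(\boldsymbol x)=\langle0|U(\boldsymbol x)|0\rangle ,$$

and $\mathcal H_L$ collects the outputs of circuits with at most $L$ layers. We write $X,Y,Z$ for the Pauli matrices.

For tunable gates $e^{i\boldsymbol w\cdot\boldsymbol xZ}$, universality was obtained in Ref. [1] using the Hahn–Banach and Riesz representation theorems. For fixed gates, Ref. [2] approximates each $e^{iwx}$ by a bounded trigonometric polynomial. Generalized QSP then completes that polynomial to a unitary matrix and factors the matrix into gates. Liu and Pira [3] refine this route to obtain polylogarithmic depth per simulated gate. They also record the parity constraint behind the boundary obstruction [3, Theorem 9 and Remark 10]. In a related two-qubit model with two inputs, Shaya and Pira [6, Proposition E.1] reach real targets by approximating a rotation whose angle is a trigonometric polynomial.

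Our method comes from ensemble control, where a rotation must depend in a prescribed way on unknown parameters [7]. Pryor and Khaneja [5] conjugate a small rotation in two opposite directions to multiply its angle by a cosine, and they nest this construction for two parameters. Equation (3) below is their identity. Working with the set of all generators whose exponentials are approximable is also standard in that field; see Ref. [8, Eq. (14) and Lemma 13]. The contribution here is to carry out this method within the prescribed query order of Ref. [2], and to reach every complex target with a single exponential.

***IV. Results —*** We take the model of Ref. [2, Definition 2] and display its frequency.

**Definition 2 (Single-qubit fixed re-uploading).** Fix $\alpha>0$ and integers $m,N\ge1$. A circuit with $L\ge0$ layers is

$$U(\boldsymbol x)=\Bigg(\prod_{j=1}^L\prod_{k=1}^m\prod_{n=1}^N e^{i\theta_{j,k,n}Z}e^{i\phi_{j,k,n}Y}e^{i\alpha x_kZ}\Bigg)e^{i\theta_0Z}e^{i\phi_0Y}e^{i\lambda Z},\tag{1}$$

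with trainable real parameters $\boldsymbol\theta,\boldsymbol\phi,\lambda$.

Equivalently, arbitrary constant gates in $SU(2)$ may be placed before, between and after the encoding gates. To see this, proceed from left to right. Write each constant gate as $e^{i\theta Z}e^{i\phi Y}e^{i\lambda Z}$, and move the last factor through the encoding gate into the next constant gate.

Consequently, a product of circuits is a circuit. Moreover, conjugation by constant gates turns any individual encoding gate into $e^{\pm i\alpha x_kP}$, for either sign and any Pauli matrix $P$.

**Theorem 1.** *For all $m,N\ge1$ and $0<\alpha<\pi$, the circuits (1) are universal: every continuous $f:[0,1]^m\to\mathbb C$ with $|f|\le1$ is a uniform limit of their outputs.*

The proof is in Appendix B. It considers the real functions $a(\boldsymbol x)$ for which all rotations $e^{ita(\boldsymbol x)Z}$ can be approximated by circuits. These functions can be added, by the product formula. They can be multiplied by cosines, by conjugating with one layer. They therefore include all continuous real functions. Finally, a rotation with angle $\arcsin|f|$, about an axis set by the phase of $f$, has $if$ as a matrix entry.

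At the endpoint $\alpha=\pi$, the same argument gives a complete answer.

**Theorem 2.** *Let $\alpha=\pi$ and $m,N\ge1$. A target $f$ is approximable by the circuits (1) if and only if there is a sign $s\in\{1,(-1)^N\}$ such that*

$$f|_{x_k=1}=s\,f|_{x_k=0}\qquad\text{for all }k=1,\dots,m .$$

The proof is in Appendix C. For example, every output satisfies $|h(1,x_2,\dots)|=|h(0,x_2,\dots)|$. The target $f(\boldsymbol x)=x_1$ is therefore at distance at least $1/2$ from all outputs, whatever $L$ and $N$ are.

The failure is confined to the boundary. Rescaling Theorem 1 with $\alpha=\pi c$ shows that the gates $e^{i\pi x_kZ}$ are universal on $[0,c]^m$ for every $0<c<1$. Since $|f-h|\le2$ on the rest of the cube, they also approximate every target in $L^p(K)$ for $1\le p<\infty$.

The second model of Ref. [2] supplies all coordinates in one query.

**Definition 3 (Dense fixed re-uploading).** On $\mathbb C^{2m}$, with first basis vector $|0\rangle$, let

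$$V(\boldsymbol x)=\bigoplus_{k=1}^m e^{i\pi x_kZ/2}.$$

A circuit with $L$ layers is $C_0V(\boldsymbol x)C_1\cdots V(\boldsymbol x)C_L$, with trainable $C_j\in SU(2m)$.

Ref. [2] writes the $C_j$ in Euler angles and ends with a constant gate $V(\boldsymbol\lambda)$. The outputs are the same. Diagonal factors on the right of each $C_j$ move through $V$ to the end, where only their phase on $|0\rangle$ matters, and $V(\boldsymbol\lambda)$ supplies that phase.

**Theorem 3.** *The circuits of Definition 3, which act on $\mathcal O(\log m)$ qubits, are universal on $[0,1]^m$.*

This is Theorem 2 of Ref. [2], with no change of frequency or domain. Appendix D proves it by running the same three steps in the first $2\times2$ block.

***V. Conclusions —*** Universality with fixed encoding gates follows from two operations on rotation angles: addition, and multiplication by a cosine. Neither tunable encodings nor polynomial completion and factorization are needed. One query per coordinate and layer suffices, and the frequency threshold $\pi$ is sharp. Like the original theorem, our statements are qualitative. For depth estimates when simulating a given tunable gate, the QSP methods of Refs. [2, 3] remain the appropriate tool.

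## Appendix

### A. Relevant classical theorems

**Theorem 4 (Lie product formula).** *If $H,H'$ are continuous Hermitian matrix functions on $K$, then $(e^{iH/n}e^{iH'/n})^n\to e^{i(H+H')}$ uniformly on $K$.*

*Proof.* Since $H$ and $H'$ are bounded, the unitaries $S=e^{iH/n}e^{iH'/n}$ and $T=e^{i(H+H')/n}$ both equal $I+i(H+H')/n+\mathcal O(n^{-2})$ uniformly. In operator norm, $\|S^n-T^n\|\le n\|S-T\|=\mathcal O(1/n)$. ∎

**Theorem 5 (Stone–Weierstrass [9]).** *Let $\mathcal S\subseteq C(K,\mathbb R)$ and $a\in C(K,\mathbb R)$. Suppose that $a(\boldsymbol x)=a(\boldsymbol y)$ whenever every member of $\mathcal S$ takes equal values at $\boldsymbol x$ and $\boldsymbol y$. Then $a$ is a uniform limit of real polynomials in members of $\mathcal S$.*

### B. Proof of Theorem 1

Let $G$ be the set of uniform limits of circuits on $K$. It is closed under products and uniform limits. Let $\mathfrak g$ be the set of continuous Hermitian matrix functions $H$ on $K$ with $e^{itH}\in G$ for all $t\in\mathbb R$, and put

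$$A=\{a\in C(K,\mathbb R):aZ\in\mathfrak g\}.$$

*Step 1: sums.* The set $\mathfrak g$ is closed under real multiples by definition, under sums by Theorem 4, and under uniform limits because $G$ is. Hence $A$ is a closed vector space. It contains $1$, since constant gates are circuits. Also, if $B$ and $B^{-1}$ are circuits and $H\in\mathfrak g$, then $BHB^{-1}\in\mathfrak g$, because $e^{itBHB^{-1}}=Be^{itH}B^{-1}$.

*Step 2: products.* For $0\le r\le mN$, let $u_r(\boldsymbol x)$ be the sum of the angles $\alpha x_k$ of the first $r$ encoding gates of a layer, read from the left. Fix $r$ and a constant $\beta\in\mathbb R$, and set $u=u_r+\beta$ and $v=u_{mN}-u_r$.

One layer realizes $e^{\pm iuP}e^{\pm ivQ}$, for any Pauli matrices $P,Q$ and independent signs. So $B_\pm=e^{\pm iuY}e^{ivZ}$ is a circuit. Its inverse is a circuit with three layers:

$$B_\pm^{-1}=e^{-ivZ}e^{\mp iuY}=\big(e^{iuZ}e^{-ivZ}\big)\big(e^{-iuZ}e^{ivY}\big)\big(e^{\mp iuY}e^{-ivY}\big).\tag{2}$$

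Since $Y$ and $Z$ anticommute,

$$B_+ZB_+^{-1}+B_-ZB_-^{-1}=\big(e^{2iuY}+e^{-2iuY}\big)Z=2\cos(2u)\,Z.\tag{3}$$

Multiplying (3) by $a\in A$ and applying Step 1 gives $a\cos(2u)\in A$. Taking $\beta=0$ and $\beta=-\pi/4$, and starting from $1\in A$, we find that $A$ contains every real polynomial in the functions $\cos2u_r$ and $\sin2u_r$.

These functions determine the ratios $e^{2iu_r}/e^{2iu_{r-1}}$, and so they determine every $e^{2i\alpha x_k}$. As $0<\alpha<\pi$, they separate the points of $K$. Theorem 5 gives $A=C(K,\mathbb R)$.

*Step 3: the target.* Given a target $f$, define real functions $a,b$ by

$$a+ib=f\,\frac{\arcsin|f|}{|f|},\tag{4}$$

where the quotient is $1$ when $f=0$. They are continuous, so they lie in $A$. Conjugation by constant gates puts $aX$ and $bY$ in $\mathfrak g$, and hence $H=aX+bY\in\mathfrak g$. Since $H^2=(\arcsin|f|)^2I$,

$$e^{iH}=\sqrt{1-|f|^2}\;I+i\begin{pmatrix}0&\bar f\\ f&0\end{pmatrix}.$$

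The constant gate $-iX$ lies in $SU(2)$, so $U=-iXe^{iH}$ lies in $G$, and $\langle0|U|0\rangle=f$. Circuits converging uniformly to $U$ have outputs converging uniformly to $f$. ∎

### C. Proof of Theorem 2

*Necessity.* The gate $e^{i\pi x_kZ}$ equals $I$ at $x_k=0$ and $-I$ at $x_k=1$, and it occurs $LN$ times. Every output therefore satisfies the boundary condition with $s=(-1)^{LN}$. A sequence of outputs converging to $f$ has a subsequence with constant sign, and the condition passes to the limit.

*Sufficiency.* Suppose first that $s=1$. Then $f$ takes equal values at any two points of $K$ whose difference is in $\mathbb Z^m$, and so do the functions $a,b$ in (4). The functions $\cos2u_r$ and $\sin2u_r$ of Step 2 determine every $e^{2\pi ix_k}$, so they separate all other pairs of points. Theorem 5 gives $a,b\in A$, and Step 3 applies unchanged.

If $s=-1$, then $N$ is odd. Put $w=\pi N(x_1+\dots+x_m)$. The target $fe^{-iw}$ satisfies the boundary condition with sign $1$, so it is approximable. Multiplying the approximating circuits on the right by the layer $e^{iwZ}$ multiplies their outputs by $e^{iw}$, which gives approximations to $f$. ∎

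### D. Proof of Theorem 3

Define $G$ and $\mathfrak g$ as in Appendix B, now for the circuits of Definition 3, and put

$$A=\{a\in C(K,\mathbb R):(aZ)\oplus0\in\mathfrak g\}.$$

Step 1 is unchanged.

The inverse $V^{-1}$ is a circuit, since it is the conjugate of $V$ by $\bigoplus_k iY\in SU(2m)$. Exchanging two blocks has determinant one, as does an $SU(2)$ change of basis in the first block. For each $k$, conjugating $V$ by such constant gates therefore gives circuits

$$B_\pm=e^{\pm i\pi x_kY/2}\oplus D(\boldsymbol x),$$

where $D$ consists of the remaining blocks. Their inverses are the same conjugates of $V^{-1}$, so they are circuits too.

The block $D$ has no effect when conjugating $Z\oplus0$. Equation (3) thus shows that $A$ is closed under multiplication by each $\cos\pi x_k$. These functions separate the points of $K$, so $A=C(K,\mathbb R)$ by Theorem 5. Step 3, with the generator $(aX+bY)\oplus0$ and the constant gate $(-iX)\oplus I$, completes the proof. ∎
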